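# How Many Agents Does Motion Save in Persistent Monitoring?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persistent monitoring model of Cassandras, Lin and Ding, uncertainty accumulates at finitely many points and is removed by agents that detect independently, with a probability decaying linearly in distance. Suppose that $N$ moving agents keep the uncertainty bounded. We ask how many additional agents are needed, in the worst case over the points and their rates, if the team must stand still. We assume a common sensing range $r$ and a compact convex mission space. In one or two dimensions, none are needed if the diameter is at most $r$. On a segment of length $L>r$ the answer is exactly $\lceil L/2r\rceil$, for every $N$. In a fixed mission space of dimension at least two and diameter greater than $r$, the answer is of order $\log N$. In the first two cases, a stationary team of the stated size can also match the finite-horizon cost, up to a quarter of the total initial uncertainty.

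## 1 Introduction

Persistent monitoring puts agents in motion because too few are available to cover the environment from fixed positions. Cassandras, Lin and Ding [1] model this by attaching an uncertainty queue to each of finitely many sampling points. A queue fills at a constant rate and is served in proportion to the probability that at least one agent detects an event at its point. In this paper we ask how large the shortage of agents that motion overcomes can be.

If all rates are small, one agent can serve every queue in turn, so motion saves roughly the number of sensors needed to see every point. The question is harder when the rates are large and many sensing ranges overlap. A moving team can then alternate between many formations and correlate the positions of all its members. One might expect its advantage to grow in proportion to its size.

The work following [1] has mainly concerned trajectory design for a given team, for instance in the plane [2] and for finite target sets [3]. It is noted in [3] that one agent per target always suffices. Smith, Schwager and Rus [4] characterize bounded uncertainty along prescribed paths through time averages, an idea we also use. Liu et al. [5] compare mobile and stationary coverage for randomly deployed disc sensors. The stationary problem of minimizing the largest probability of a missed detection goes back to Smallwood [6] and to Drezner and Wesolowsky [7]. On a line it is a minimax problem for sums of translates, for which Fenton [8] and Farkas, Nagy and Révész [9] proved equioscillation theorems. Those theorems compare one fixed configuration with another, whereas we must compare a configuration with an average of configurations. We know of no earlier determination of the number of agents saved by motion in this model.

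Our contribution is to determine the worst-case saving $G(N,\Omega)$ for agents with a common range $r$ in a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior:

$$
G(N,\Omega)=\begin{cases}0 & \text{if } d\le 2 \text{ and } \operatorname{diam}\Omega\le r,\\ \lceil L/2r\rceil & \text{if } \Omega=[0,L] \text{ and } L>r,\\ \Theta(\log N) & \text{if } d\ge2 \text{ and } \operatorname{diam}\Omega>r.\end{cases}
$$

The first two statements hold for every $N\ge1$. The third holds as $N\to\infty$, with constants depending on $\Omega$ and $r$. None of the bounds depends on the number of sampling points or on their rates. Thus, on a line, all possible coordinated motion is worth no more than the number of sensors whose ranges just cover the line. In the plane, the saving becomes unbounded as soon as the diameter exceeds the sensing range. In the remaining case, $d\ge3$ with $\operatorname{diam}\Omega\le r$, we prove only an $O(\log N)$ upper bound.

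Section 2 formulates the problem and reduces it to a comparison of averages. Section 3 treats the three cases in turn and then considers the finite-horizon cost. Section 4 gives examples, including one from [1] that attains the one-dimensional bound, and Section 5 concludes.

## 2 Team Size Problem Formulation

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. For $d=1$ we write $\Omega=[0,L]$. The agents have positions $\mathbf s(t)=(s_1(t),\dots,s_N(t))\in\Omega^N$ and speeds $|\dot s_n|\le1$, and every point of $\Omega$ is accessible. An agent at $s$ detects an event at $x$ with probability $1-q(x-s)$, where

$$q(y)=\min\{|y|/r,\,1\}.$$

Detections are independent, so the team misses the event with probability

$$m(x,\mathbf s)=\prod_{n}q(x-s_n).\tag{1}$$

We use this notation for teams of any size. Adding an agent never increases $m$.

A *mission* consists of distinct points $\alpha_1,\dots,\alpha_M\in\Omega$ and rates $0<A_i<B$. We call $c_i=1-A_i/B\in(0,1)$ the *tolerance* of $\alpha_i$. In this notation, the uncertainty dynamics of [1] are

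$$\dot R_i(t)=\begin{cases}0&\text{if } R_i(t)=0 \text{ and } m(\alpha_i,\mathbf s(t))\le c_i,\\ B\,[m(\alpha_i,\mathbf s(t))-c_i]&\text{otherwise,}\end{cases}\tag{2}$$

with $R_i(0)\ge0$ given. A trajectory *stabilizes* the mission if every $R_i$ is bounded on $[0,\infty)$. In particular, a team stationed at $\mathbf z$ stabilizes it exactly when $m(\alpha_i,\mathbf z)\le c_i$ for all $i$. Let $N_{\rm st}$ be the least size of such a team, and define

$$G(N,\Omega)=\sup\{N_{\rm st}-N:\ \text{missions in }\Omega\text{ that } N \text{ moving agents can stabilize}\}.$$

We have $G\ge0$, since $N$ distinct points with small enough tolerances need $N$ stationary agents.

For a probability measure $\mu$ on $\Omega^N$, put

$$\bar m(x)=\int m(x,\mathbf s)\,d\mu(\mathbf s).$$

The following averaging argument, in the spirit of [4], removes time from the problem.

**Proposition 2.1.** *If $N$ agents can stabilize a mission, then some $\mu$ satisfies $\bar m(\alpha_i)\le c_i$ for all $i$. Conversely, if a finitely supported $\mu$ satisfies $\bar m(\alpha_i)<c_i$ for all $i$, then $N$ agents can stabilize the mission.*

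**Proof.** By (2),

$$R_i(t)\ge R_i(0)+B\int_0^t[m(\alpha_i,\mathbf s(\tau))-c_i]\,d\tau.\tag{3}$$

If all $R_i$ are bounded, any weak limit point of the normalized occupation measures of $\mathbf s$ on $[0,t]$, as $t\to\infty$, has the required property.

Conversely, let the team cycle through the support of $\mu$, dwelling for time $\Theta\mu(\{\mathbf s\})$ at each configuration $\mathbf s$. The travel time per cycle does not depend on $\Theta$. For large $\Theta$, the integral in (3) over one cycle is therefore negative for every $i$. Integrating (2) from the last zero of $R_i$, or from time $0$ if there is none, bounds $R_i$ by $R_i(0)$ plus $A_i$ times the cycle length. $\blacksquare$

We say that a configuration $\mathbf z$ *dominates $\mu$ on $X\subset\Omega$* if $m(x,\mathbf z)\le\bar m(x)$ for all $x\in X$. Since Proposition 2.1 does not involve the speed, we may rescale space so that $r=1$ whenever convenient.

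## 3 Solution of the Team Size Problem

### 3.1 Mission spaces of diameter at most $r$

We begin with the case in which the truncation in $q$ is never active. For $d\le2$ we regard $\Omega$ as a subset of $\mathbb C$ and associate with a configuration the monic polynomial $Q_{\mathbf s}(x)=\prod_n(x-s_n)$.

**Proposition 3.1.** *Let $d\le2$ and $\operatorname{diam}\Omega\le r$. Every probability measure $\mu$ on $\Omega^N$ is dominated on $\Omega$ by some $\mathbf z\in\Omega^N$. Hence $G(N,\Omega)=0$.*

**Proof.** Here $m(x,\mathbf s)=r^{-N}|Q_{\mathbf s}(x)|$. The average $\bar Q=\int Q_{\mathbf s}\,d\mu$ is monic of degree $N$, and $r^{-N}|\bar Q|\le\bar m$ on $\Omega$. Let $z_1,\dots,z_N$ be the nearest-point projections of its complex roots onto $\Omega$. By convexity, projection does not increase the distance to any point of $\Omega$. Thus $|Q_{\mathbf z}|\le|\bar Q|$ on $\Omega$. $\blacksquare$

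### 3.2 One-dimensional mission spaces

Let $\Omega=[0,L]$. When $L>r$, the function (1) is no longer the modulus of a polynomial, and we argue by contradiction instead. We first show that if a stationary team must fail, it can be made to fail in every gap between its members. This is a form of the equioscillation principle of [8, 9], and we include a direct proof.

**Proposition 3.2.** *Let $X\subset[0,L]$ and $K\ge1$. If no configuration of $K$ agents dominates $\mu$ on $X$, then there are $\mathbf z\in[0,L]^K$ and $x_0,\dots,x_K\in X$ such that*

$$x_0<z_1<x_1<\dots<z_K<x_K\tag{4}$$

*and $m(x_i,\mathbf z)>\bar m(x_i)$ for all $i$.*

**Proof.** The configurations $0=z_0\le z_1\le\dots\le z_K\le z_{K+1}=L$ form a simplex with barycentric coordinates $t_j=(z_{j+1}-z_j)/L$. Let $O_j$ be the set of configurations for which some $x\in X\cap[z_j,z_{j+1}]$ has $m(x,\mathbf z)>\bar m(x)$. Such an $x$ differs from $z_1,\dots,z_K$, so $O_j$ is relatively open and contained in $\{t_j>0\}$.

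By hypothesis, $O_0,\dots,O_K$ cover the simplex. Choose closed subsets of them that still cover it. Each face is then covered by the closed sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [10], closed sets with this property have a common point. $\blacksquare$

Given $Y=\{x_0<\dots<x_K\}$, define for a configuration of any size

$$\Lambda(\mathbf s)=\sum_{i=0}^K\frac{m(x_i,\mathbf s)}{W_i},\qquad W_i=\prod_{j\ne i}q(x_i-x_j).$$

This quantity is linear in the miss probabilities, so a lower bound for it survives averaging. The next result shows that each missing agent contributes at least one unit.

**Proposition 3.3.** *If $\mathbf s$ has $N\le K$ agents, then $\Lambda(\mathbf s)\ge K+1-N$.*

**Proof.** Fix all agents except the $n$th. As a function of $s_n$, $\Lambda$ has the form $\sum_{i\in I}b_i\,q(x_i-s_n)$, where $b_i>0$ and $I\neq\emptyset$ indexes the points of $Y$ not occupied by another agent. This function is concave between consecutive points of $\{x_i:i\in I\}$. It is nonincreasing to the left of the first of them and nondecreasing to the right of the last. Its minimum is therefore attained at one of these points.

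Move the agents to such minimizers one at a time. This does not increase $\Lambda$, and it leaves the agents at $N$ distinct points of $Y$. At each of the other $K+1-N$ points, $m(x_i,\mathbf s)$ is now a subproduct of $W_i$. Since $q\le1$, it is at least $W_i$. $\blacksquare$

We next bound $\Lambda$ from above for interlacing configurations. If $q$ were not truncated, its terms would be the weights of Kerov's transition measure [11, 12], which sum to one. We show that with truncation their sum is controlled by a length, however many points there are. Here $|\cdot|$ applied to a set denotes Lebesgue measure.

**Proposition 3.4.** *If (4) holds, then $\Lambda(\mathbf z)\le\dfrac{|Y+[-r,r]|}{2r}$.*

**Proof.** Take $r=1$. Up to finitely many points, the line is the disjoint union of

$$E=(-\infty,x_0)\cup\bigcup_{n=1}^K(z_n,x_n),\qquad E'=\bigcup_{n=1}^K(x_{n-1},z_n)\cup(x_K,\infty).$$

For $u\le x_i\le v$, set

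$$F_i(u)=\exp\left(-\int_u^{x_i}\frac{\mathbf 1_{E'}(t)}{x_i-t}\,dt\right),\qquad H_i(v)=\exp\left(-\int_{x_i}^v\frac{\mathbf 1_E(t)}{t-x_i}\,dt\right).$$

Both integrands vanish near $x_i$. The function $F_i$ is nondecreasing and $H_i$ is nonincreasing. Since $(\log q)'(t)=\mathbf 1_{\{t<1\}}/t$ for almost every $t>0$,

$$\frac{m(x_i,\mathbf z)}{W_i}=\prod_{n\le i}\frac{q(x_i-z_n)}{q(x_i-x_{n-1})}\prod_{n>i}\frac{q(z_n-x_i)}{q(x_n-x_i)}=F_i(x_i-1)\,H_i(x_i+1).\tag{5}$$

For $a\le i\le b$, the product $F_i(x_a)H_i(x_b)$ is the residue at $x_i$ of

$$\frac{\prod_{n=a+1}^b(w-z_n)}{\prod_{j=a}^b(w-x_j)}.$$

These residues sum to one, as the function behaves like $1/w$ at infinity. Now let $x_a,\dots,x_b$ be the points of $Y$ in a window $[u,u+1]$. Then $u\le x_a$ and $x_i+1\ge x_b$, so monotonicity gives

$$\sum_{i:\,x_i\in[u,u+1]}F_i(u)\,H_i(x_i+1)\le1.\tag{6}$$

Next, for almost every $u<x_i$,

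$$\frac{d}{du}\big[(x_i-u)F_i(u)\big]=-F_i(u)+\mathbf 1_{E'}(u)F_i(u)=-\mathbf 1_E(u)F_i(u).$$

Integrating gives $F_i(x_i-1)=\int_{x_i-1}^{x_i}\mathbf 1_E(u)F_i(u)\,du$. We substitute this in (5), sum over $i$ and apply (6):

$$\Lambda(\mathbf z)=\int_E\ \sum_{i:\,x_i\in[u,u+1]}F_i(u)H_i(x_i+1)\,du\le\big|E\cap(Y+[-1,0])\big|.$$

Reflecting the line exchanges the roles of $E$ and $E'$, so also $\Lambda(\mathbf z)\le|E'\cap(Y+[0,1])|$. These two sets are disjoint subsets of $Y+[-1,1]$. Adding the two bounds completes the proof. $\blacksquare$

The three propositions combine to give the one-dimensional result.

**Theorem 3.5.** *Let $X\subset[0,L]$ be compact and nonempty, and put*

$$k=\left\lceil\frac{|X+[-r,r]|}{2r}\right\rceil-1.$$

*Every probability measure on $[0,L]^N$ is dominated on $X$ by a configuration of $N+k$ agents. Moreover, for $L>r$ and every $N\ge1$,*

$$G(N,[0,L])=\lceil L/2r\rceil.$$

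**Proof.** Suppose that no configuration of $K=N+k$ agents dominates $\mu$ on $X$. Take $\mathbf z$ and $Y\subset X$ from Proposition 3.2. Propositions 3.3 and 3.4 give

$$k+1\le\int\Lambda(\mathbf s)\,d\mu(\mathbf s)=\sum_i\frac{\bar m(x_i)}{W_i}<\Lambda(\mathbf z)\le k+1,$$

a contradiction. Taking $X=[0,L]$ and applying Proposition 2.1 yields $G\le\lceil L/2r\rceil$.

For the reverse inequality, put $k=\lceil L/2r\rceil$. We choose points $\beta_1,\dots,\beta_k$, pairwise more than $2r$ apart, and a point $y$ more than $r$ from all of them:

- If $k=1$, take $y=0$ and $\beta_1=L$.
- If $k\ge2$, take $\beta_j=(j-1)L/(k-1)$ and $y=(\beta_1+\beta_2)/2$.

Choose distinct $y_1,\dots,y_N\in[0,L]$ near $y$, and $\delta>0$, so that the $N+k$ intervals $(y_n-\delta,y_n+\delta)$ and $(\beta_j-r,\beta_j+r)$ are disjoint. Fix $0<\varepsilon<q(\delta)^{N+k}$. Give each $y_n$ the tolerance $\varepsilon$ and each $\beta_j$ the tolerance $1-\varepsilon/(4k)$.

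A stationary team of fewer than $N+k$ agents leaves one of these intervals empty, and then violates the tolerance at its center. For the moving team, let $\mu$ give mass $1-\varepsilon/2$ to $(y_1,\dots,y_N)$ and mass $\varepsilon/(2k)$ to each $(\beta_j,y_2,\dots,y_N)$. Then $\bar m(y_n)\le\varepsilon/2$ and $\bar m(\beta_j)\le1-\varepsilon/(2k)$. By Proposition 2.1, $N$ moving agents stabilize the mission. $\blacksquare$

**Remark 1.** The theorem is unchanged if agents may not cross, an optional constraint in [1]. One sorts each configuration and interpolates linearly between consecutive ones.

### 3.3 Mission spaces of two or more dimensions

Throughout this subsection $r=1$, and we write $\log_+t=\max\{\log t,0\}$. Thus $\log q(y)=\log|y|-\log_+|y|$.

#### 3.3.1 Upper bound

We use the classical device of choosing interpolation nodes that maximize a determinant (Fekete points).

**Proposition 3.6.** *In every dimension, $G(N,\Omega)\le C_\Omega\log(N+1)$ for a constant $C_\Omega$.*

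**Proof.** Take $\mu$ from Proposition 2.1 and write $c(\alpha_i)=c_i$. We have $m(x,\mathbf s)=\sqrt{F_{\mathbf s}(x)}\,e^{-V_{\mathbf s}(x)}$, where

$$F_{\mathbf s}(x)=\prod_n|x-s_n|^2,\qquad V_{\mathbf s}(x)=\sum_n\log_+|x-s_n|.$$

Here $F_{\mathbf s}$ is a polynomial of degree $2N$, and $V_{\mathbf s}$ is $N$-Lipschitz.

Split the sampling points into $O(N^d)$ groups of diameter at most $1/N$. On a group $Z$, the functions $F/c^2$ with $\deg F\le2N$ form a vector space of dimension at most $(2N+1)^d$. Fix a basis, and choose a set $Y\subset Z$ of the same cardinality that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule, every $f$ in the space satisfies $|f(x)|\le\sum_{y\in Y}|f(y)|$ on $Z$. Taking square roots, and noting that $V_{\mathbf s}$ varies by at most $1$ on $Z$, we get

$$\frac{m(x,\mathbf s)}{c(x)}\le e\sum_{y\in Y}\frac{m(y,\mathbf s)}{c(y)},\qquad x\in Z.$$

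Each term of the sum has $\mu$-mean at most one. Summing over the groups shows that some $\mathbf s$ has $\max_i m(\alpha_i,\mathbf s)/c_i=O(N^{2d})$.

Finally, stationing an additional agent at each point of a fixed finite $\frac12$-net of $\Omega$ reduces every miss probability by a factor of at least two. Doing this $O(\log(N+1))$ times meets all the tolerances. $\blacksquare$

#### 3.3.2 Lower bound

In the plane, the truncation has a simple description. Let $\mathcal Af(x)$ be the mean of $f$ over the unit circle centered at $x$. Since $\mathcal A\log|\cdot|=\log_+|\cdot|$,

$$m(x,\mathbf s)=|Q_{\mathbf s}(x)|\,\exp\big(-\mathcal A\log|Q_{\mathbf s}|(x)\big).\tag{7}$$

Thus a team improves detection at $x$ by making $|Q_{\mathbf s}|$ larger along an arc of the unit circle about $x$. A moving team can raise it there by a large factor $h$ for a fraction $1/h$ of the time, at a bounded average cost to the points of the arc. It can also do this exactly when $x$ is left unattended. We construct a mission in which a stationary team cannot reproduce the resulting gain.

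Suppose that $d\ge2$ and $\operatorname{diam}\Omega>1$. By convexity, $\Omega$ has two interior points at distance $1$. Identify a plane through them with $\mathbb C$, so that they become $0$ and $1$. Fix $0<\delta\le1/100$ such that the closed discs of radius $7\delta$ about these points lie in $\Omega$. Below, $C$ denotes positive constants depending only on $\delta$.

**Loops around an arc.** We use the classical conformal map onto the complement of a circular arc,

$$\Psi(w)=w\,\frac{\delta w+1}{w+\delta}=1+\delta\,\frac{w^2-1}{w+\delta}.$$

The first expression shows that $\Gamma_0=\Psi(\{|w|=1\})$ is an arc of the unit circle. Let $2\pi\eta>0$ be its length. The second shows that $\Gamma_0$ lies within $3\delta$ of $1$, and that $|\Psi(w)-1|\le6\delta$ for $1\le|w|\le2$. We can factor

$$z-\Psi(w)=-\delta\,\frac{(w-w_+)(w-w_-)}{w+\delta},\tag{8}$$

where $w_\pm=w_\pm(z)$ are the roots of $\delta w^2+(1-z)w-\delta z$.

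On the connected set $\mathbb C\setminus\Gamma_0$ neither root has modulus one, and at $z=0$ the roots are $-1/\delta$ and $0$. We may therefore label them so that $|w_+|>1>|w_-|$ off $\Gamma_0$. On $\Gamma_0$ both have modulus one, since one of them does and $|w_+w_-|=|z|$. As $\Psi$ is Lipschitz on $\frac12\le|w|\le2$, for $0<t\le1$ we have

$$\operatorname{dist}(z,\Gamma_0)\ge t\quad\Longrightarrow\quad \max\{|w_+|^{-1},|w_-|\}\le e^{-t/C}.\tag{9}$$

For $1\le b\le2$, Jensen's formula and (8) give

$$u_b(z):=\frac1{2\pi}\int_0^{2\pi}\log|z-\Psi(be^{\mathrm it})|\,dt=\log\delta+\log\max\{b,|w_+(z)|\}.$$

The function $u_1$ is continuous, harmonic off $\Gamma_0$, and equal to $\log|z|+o(1)$ at infinity. Also $u_b\ge u_1$ everywhere, and $u_b=u_1+\log b$ on $\Gamma_0$. Consequently,

$$\mathcal Au_b\ge\mathcal Au_1,\qquad \mathcal Au_b(0)\ge\mathcal Au_1(0)+\eta\log b.\tag{10}$$

The *loop* $\ell(p,b)$ is the configuration of $p$ agents at $\Psi(be^{2\pi\mathrm il/p})$, $l=1,\dots,p$.

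**Proposition 3.7.** *For all $z\in\mathbb C$, $p\ge1$ and $1\le b\le2$,*

$$m(z,\ell(p,b))\le\frac{(1+b^p|w_+|^{-p})(1+|w_-|^p)}{1-\delta^p}\,\exp\Big(p\,u_1(z)-p\,\mathcal Au_b(z)+\frac Cp\Big).\tag{11}$$

**Proof.** By (8), the polynomial of the loop has modulus

$$\delta^p\,\frac{|b^p-w_+^p|\,|b^p-w_-^p|}{|b^p-(-\delta)^p|}.$$

This is at most $e^{pu_1(z)}$ times the fraction in (11). It remains to show that

$$\sum_{l=1}^pF(2\pi l/p)\ge p\,\mathcal Au_b(z)-C/p,\qquad\text{where } F(t)=\log_+|z-\Psi(be^{\mathrm it})|.$$

The mean of $F$ is $\mathcal Au_b(z)$ by Fubini's theorem. The function $\log_+|y|$ is $1$-Lipschitz, and $\log_+|y|+|y|^2/2$ is convex. The curves $t\mapsto\Psi(be^{\mathrm it})$ have uniformly bounded first and second derivatives. Hence $F(t+\tau)+F(t-\tau)-2F(t)\ge-C\tau^2$, so $F(t)+Ct^2$ is convex.

The trapezoid rule overestimates integrals of convex functions. On each of the $p$ subintervals, it therefore underestimates the integral of $F$ by at most $C/p^3$. Summing and multiplying by $p/2\pi$ gives the claim. $\blacksquare$

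**The moving team.** Let $N$ be large, and set

$$\epsilon=\frac{\eta}{20\log(2e/\delta)},\qquad k=2\lfloor\epsilon\log N\rfloor,\qquad h=\lfloor N^{1/4}\rfloor,\qquad\nu=kh.$$

Since $\nu^3=o(N)$, we can choose integers $p_1,\dots,p_\nu\ge\nu^2$ with $\sum_jp_j+\nu=N+k$. For $j=1,\dots,\nu$, put

$$x_j=j\delta/\nu,\qquad\Gamma_j=x_j+\Gamma_0,\qquad\Gamma=\bigcup_j\Gamma_j,\qquad X=\Gamma\cup\{x_1,\dots,x_\nu\}.$$

The arcs lie within $4\delta$ of $1$. They are pairwise at distance at least $\delta/(2\nu)$, because $\big||z+t|-1\big|\ge|t|/2$ for $z\in\Gamma_0$ and real $|t|\le\delta$. Define

$$\phi(z)=\sum_jp_j\,u_1(z-x_j),\qquad W(z)=\prod_j(z-x_j),\qquad U=\phi+\log|W|,\qquad V=\mathcal AU.$$

Choose $j_0$ uniformly from $\{1,\dots,h\}$ and let $I=\{j_0,j_0+h,\dots,j_0+(k-1)h\}$. Place agents as follows.

- For $j\notin I$, use the loop $x_j+\ell(p_j,1)$ and put one agent at $x_j$.
- For $j\in I$, use the enlarged loop $x_j+\ell(p_j,h^{1/p_j})$ and leave $x_j$ empty.

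This is a random configuration of exactly $N$ agents in $\Omega$. Let $\mu$ be its law.

**Proposition 3.8.** *There is a constant $C_0\ge1$, depending only on $\delta$, such that for large $N$ we have $\bar m<c$ on $X$, where*

$$c(z)=2^kC_0\,e^{U(z)-V(z)}\quad(z\in\Gamma),\qquad c(x_j)=\rho\,|W'(x_j)|\,e^{\phi(x_j)-V(x_j)},\tag{12}$$

*and $\rho=\nu^{-1-\eta/2}$.*

**Proof.** Fix $z\in X$ and multiply the translated bounds (11) over the $\nu$ loops. If $z\notin\Gamma_j$, then (9) and $p_j\ge\nu^2$ show that the $j$th fraction is at most $1+C\nu e^{-\nu/C}$. The product of all such fractions is bounded, and so is $\sum_jC/p_j$.

*Case 1: $z\in\Gamma_j$.* The $j$th fraction is at most $C(1+h\mathbf 1_{\{j\in I\}})$. By the first inequality in (10), the loops together contribute a factor of at most

$$C(1+h\mathbf 1_{\{j\in I\}})\,e^{\phi(z)-\mathcal A\phi(z)}.$$

Since $q(z-x_l)\ge\frac12$, the other agents contribute at most

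$$2^k\prod_{l=1}^\nu q(z-x_l)=2^k|W(z)|\,e^{-\mathcal A\log|W|(z)}.$$

The event $j\in I$ has probability $1/h$. Averaging proves the claim on $\Gamma$ for a suitable $C_0$.

*Case 2: $z=x_j$.* The miss probability is zero unless $j\in I$. If $j\in I$, the second inequality in (10) applies to the $j$th loop, so the loops contribute at most $Ch^{-\eta}e^{\phi(x_j)-\mathcal A\phi(x_j)}$. Here $\mathcal A\phi(x_j)=V(x_j)$, since $|x_j-x_l|<1$ for all $l$. The other agents contribute

$$|W'(x_j)|\Big/\prod_{l\in I\setminus\{j\}}|x_j-x_l|.$$

The points indexed by $I$ have spacing $\delta/k$. For some $0\le a\le k-1$, the denominator therefore equals

$$(\delta/k)^{k-1}\,a!\,(k-1-a)!\ \ge\ \Big(\frac{\delta}{2k}\Big)^{k-1}(k-1)!\ \ge\ \Big(\frac{\delta}{2e}\Big)^{k-1}\ \ge\ N^{-\eta/10}.$$

Thus $\bar m(x_j)/c(x_j)\le Ch^{-1-\eta}N^{\eta/10}/\rho=Ck^{1+\eta/2}h^{-\eta/2}N^{\eta/10}$, which tends to zero. $\blacksquare$

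**The stationary team.** The factor $h^{-\eta}$ in Case 2 is what allows $\nu\rho$ to tend to zero. We now show that this puts the tolerances (12) beyond the reach of a stationary team.

**Proposition 3.9.** *For large $N$, no configuration $\mathbf z$ of $N+k/2$ points of $\mathbb C$ satisfies $m(\cdot,\mathbf z)\le c$ on $X$.*

**Proof.** Suppose that $\mathbf z$ does, and write $Q=Q_{\mathbf z}$. The continuous function $\mathcal A\log|Q|-V$ attains its maximum $\lambda$ over $X$ at some point $x^*$. Put $f=|Q|e^{-U-\lambda}$. By (7) and (12),

$$f\le2^kC_0\ \text{ on }\Gamma,\qquad\frac{|Q(x_j)|\,e^{-\phi(x_j)-\lambda}}{|W'(x_j)|}\le\rho,\qquad\mathcal A\log f(x^*)=0.\tag{13}$$

We will show that the first two properties contradict the third.

Let $D=\{|z|<2\delta\}$ and $\kappa=\max\{2^kC_0,\ \max_{\partial D}f\}$. The function $\log f+\frac k4\log|z(z-1)|$ is subharmonic outside $\overline D\cup\Gamma$. It has a finite limit at infinity, because $U=(N+k)\log|z|+o(1)$ and $\deg Q=N+k/2$. It therefore extends subharmonically to infinity, and the maximum principle applies (see [13]). On $\overline D\cup\Gamma$ we have $|z(z-1)|\le5\delta$. Hence

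$$f(z)\le\kappa\left(\frac{5\delta}{|z(z-1)|}\right)^{k/4},\qquad z\notin D.\tag{14}$$

On a disc slightly larger than $\{|z|\le\frac12\}$, the function $\phi$ is harmonic, so $e^{-\phi}$ is the modulus of a holomorphic function. On this disc we can therefore write

$$f(z)=\Big|F_0(z)+\sum_j\frac{a_j}{z-x_j}\Big|,\tag{15}$$

where $F_0$ is holomorphic and $|a_j|\le\rho$ by (13). Applying (14) on $|z|=\frac12$, and then the maximum principle to $F_0$, gives

$$|F_0|\le\kappa(20\delta)^{k/4}+4\nu\rho\qquad\text{on }\{|z|\le\tfrac12\}.$$

As $N\to\infty$ we have $k\to\infty$ and $\nu\rho\to0$, while $\kappa\ge1$. For large $N$ it follows that $|F_0|\le\kappa/3$, and that $f\le\kappa/3+\nu\rho/\delta<\kappa$ on $\partial D$. By the definition of $\kappa$, this forces $\kappa=2^kC_0$.

Using (14) outside $D$ and (15) inside $D$, we obtain at all but finitely many points of $\mathbb C$

$$\log f(z)\le\log(2^kC_0)+\frac k4\log\frac{5\delta}{|z(z-1)|}+\log\Big(1+\rho\sum_j\frac1{|z-x_j|}\Big).\tag{16}$$

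We average (16) over the unit circle about $x^*$. The mean of $\log|z(z-1)|$ is $\log_+|x^*|+\log_+|x^*-1|\ge0$. For the last term, put $\beta=(1+\eta/2)^{-1}<1$, so that $\nu\rho^\beta=1$. Since $\log(1+t)\le t^\beta/\beta$ and $t\mapsto t^\beta$ is subadditive, that term is at most

$$\frac1{\beta\nu}\sum_j|z-x_j|^{-\beta}.$$

As $\beta<1$, the mean of this expression over any unit circle is at most $C$. Therefore

$$0=\mathcal A\log f(x^*)\le C+k\log2+\frac k4\log(5\delta)=C+\frac k4\log(80\delta).$$

Since $80\delta<1$, this is impossible for large $N$. $\blacksquare$

It remains to pass from $X$ to a finite set of sampling points.

**Theorem 3.10.** *Let $d\ge2$ and $\operatorname{diam}\Omega>r$. There are positive constants $\epsilon$ and $C_\Omega$, depending on $\Omega$ and $r$, such that for all large $N$,*

$$\epsilon\log N\le G(N,\Omega)\le C_\Omega\log N.$$

**Proof.** The upper bound is Proposition 3.6. For the lower bound, note that orthogonal projection onto our plane does not increase any miss probability on $X$. So Proposition 3.9 also applies to configurations in $\Omega$.

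The closed sets $\{\mathbf z\in\Omega^{N+k/2}:m(x,\mathbf z)\le c(x)\}$, $x\in X$, thus have empty intersection. By compactness, finitely many of them have empty intersection, and we may discard those with $c(x)\ge1$. The remaining points, with tolerances $c(x)\in(0,1)$, form a mission with $N_{\rm st}\ge N+k/2+1\ge N+\epsilon\log N$. By Propositions 3.8 and 2.1, $N$ moving agents stabilize this mission. $\blacksquare$

**Remark 2.** This is a statement about heavy loads, and we have not optimized $\epsilon$. Indeed, $\lceil\log_2(1/\min_ic_i)\rceil$ copies of an $r/2$-net stabilize any mission. In a fixed mission space, a large team is therefore needed only when some $A_i/B$ is close to one.

### 3.4 The finite-horizon cost

The objective minimized in [1] is

$$J=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt.$$

Proposition 3.1 and Theorem 3.5 apply to every measure $\mu$, so they also control $J$, whether or not the mission can be stabilized.

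**Proposition 3.11.** *Let $k=0$ if $d\le2$ and $\operatorname{diam}\Omega\le r$, and let $k=\lceil L/2r\rceil$ if $\Omega=[0,L]$ with $L>r$. For every trajectory of $N$ agents on $[0,T]$ with cost $J$, some team of $N+k$ agents, stationary from time $0$, has cost at most $J+\frac14\sum_iR_i(0)$.*

**Proof.** Let $\mu$ be the law of $\mathbf s(t)$ when $t$ has density $2(T-t)/T^2$ on $[0,T]$. Put $\theta_i=B[\bar m(\alpha_i)-c_i]$. Integrating (3) and using $R_i\ge0$ gives

$$\frac1T\int_0^TR_i(t)\,dt\ge\big(R_i(0)+\theta_iT/2\big)_+.$$

A stationary team dominating $\mu$ keeps the $i$th uncertainty at most $(R_i(0)+\theta_it)_+$. It therefore suffices to check that, for $y\ge0$ and real $\theta$,

$$\frac1T\int_0^T(y+\theta t)_+\,dt\le(y+\theta T/2)_++\frac y4.$$

This is clear if $y=0$ or $y+\theta T\ge0$. Otherwise $\xi=-\theta T/y>1$, and the inequality reads $1/(2\xi)\le(1-\xi/2)_++1/4$. This holds both on $[1,2]$ and on $[2,\infty)$. $\blacksquare$

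In particular, suppose that $L\le r$, that all $R_i(0)=0$, and that the initial positions are free. By the root projection in Proposition 3.1, the optimal control problem of [1] then has global optimal value

$$\frac{BT}{2}\,\min_Q\ \sum_{i=1}^M\big(r^{-N}|Q(\alpha_i)|-c_i\big)_+,$$

where $Q$ ranges over real monic polynomials of degree $N$. This is a linear program in the coefficients of $Q$. Stationing the agents at the projected roots of a minimizer is optimal.

## 4 Numerical Examples

We first consider two missions simulated in [1]. Both have $r=4$, $B=3$ and sampling points at the integers of $[0,L]$. In both, $\sum_iA_i<B$, so one moving agent suffices by Proposition 2.1. A stationary agent senses at most eight integer points.

In the first mission, $L=20$ and $A_i=0.1$. At least three stationary agents are needed to sense the $21$ points. Agents at $10/3$, $10$ and $50/3$ give every point a detection probability of at least $1/6>A_i/B$. Motion therefore saves two agents, against the bound of three in Theorem 3.5.

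In the second mission, $L=40$ and $A_i=0.01$. The $41$ points require at least six stationary agents, and six agents at the odd multiples of $10/3$ suffice. Motion saves $5=\lceil L/2r\rceil$ agents. By Theorem 3.5, no choice of sampling points, rates and team size on this segment gives a larger saving.

For a heavily loaded example, take $L=r$ and sampling points $0$, $L/4$, $3L/4$, $L$ with a common rate $A$. These are the extremal points of the Chebyshev cubic on $[0,L]$, so every monic cubic has modulus at least $L^3/32$ at one of them. By Proposition 3.1, no motion of three agents stabilizes the mission if $A/B>31/32$. If $A/B\le31/32$, three agents stationed at the Chebyshev zeros $L/2$ and $L/2\pm\sqrt3L/4$ stabilize it.

## 5 Conclusion

For agents with a common range $r$ and linearly decaying, independent detection, we have determined how many agents motion can save in the worst case. On a segment, the saving is zero for $L\le r$ and exactly $\lceil L/2r\rceil$ otherwise. In a convex planar region it is zero up to diameter $r$. In every fixed convex region of dimension at least two and diameter greater than $r$, it is of order $\log N$.

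Three questions remain open. For $d\ge3$ and diameter at most $r$, we do not know whether the saving is bounded. Agents with unequal ranges, which [1] allows, are not covered by our results. Finally, Theorem 3.5 obtains the stationary positions by a topological argument, and it would be useful to compute them in polynomial time.
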